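# PRESMOOTHING WITHOUT LOSS IN FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Abstract: We study the functional linear model with scalar response and Gaussian errors of unknown variance. Take the functional principal components (FPCA) estimator, with a number of components between $3$ and $n/2$ selected by an arbitrary data-driven rule. We construct a presmoothed estimator whose error, conditionally on the curves, is strictly smaller for every slope and every noise level. This is done for the estimation error and, separately, for the prediction error at the observed curves. Under bounds on the signal-to-noise ratio and on the conditioning, the same estimator satisfies an oracle inequality, with leading constant one, against the best presmoothing chosen in hindsight. The remainder contains a factor $\log n$, which we prove is forced by the domination. For Gaussian curves with polynomially decaying eigenvalues and slope tails, the improvement is of first order, whatever rule is used to select between $3$ and $\sqrt n$ components. With a fixed cut-off of one or two components, no uniform improvement of the conditional error exists.

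Key words and phrases: Admissibility, functional linear regression, functional principal components analysis (FPCA), oracle inequality, presmoothing, Stein phenomenon.

## 1. Introduction

Let $(H,\langle\cdot,\cdot\rangle)$ be a real separable Hilbert space with norm $\|\cdot\|$. We observe $n$ pairs from the functional linear model
$$Y_i=\langle\theta,X_i\rangle+\epsilon_i ,\tag{1.1}$$
where the curves $X_i$ and the slope $\theta$ belong to $H$. The usual estimator of $\theta$ regresses the responses on the first $k$ empirical principal components (Cardot, Ferraty, and Sarda (1999), Hall and Horowitz (2007)). In applications, $k$ comes from cross-validation, an information criterion, or a fraction of explained variance.

Ferraty, González-Manteiga, Martínez-Calvo, and Vieu (2012) observed that presmoothing the responses amounts to adding a constant $\alpha$ to the retained eigenvalues. For a given slope and a small enough $\alpha$, they obtained a second order reduction of the conditional estimation error. Two questions remain. The first is whether presmoothing can be made safe. Every fixed $\alpha>0$ is worse than FPCA for some slopes, and their theory does not cover parameters chosen from the responses. The second is raised by their simulations, where the parameters that minimize the true loss do better than cross-validated ones. Can a feasible procedure reach that benchmark?

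The two aims seem to conflict. Suppose that the curves have four distinct positive eigenvalues, and that the analyst keeps three components. If $\theta$ lies in their span, FPCA is least squares in the correct model, and any use of the fourth component adds noise. If $\theta$ is the fourth eigenfunction, FPCA is inconsistent. One expects protection against the second case to cost something in the first, as it does for a scalar parameter (Bickel (1984), Armstrong, Kline, and Sun (2023)). With Gaussian errors, it need not. The estimator built below has error $O(n^{-1}\log n)$ in the second case, and it is strictly better than FPCA at every slope.

In general, for Gaussian errors of unknown variance and any data-driven cut-off between $3$ and $n/2$, we construct an estimator that dominates the resulting FPCA estimator in finite samples (Theorem 1). When the signal-to-noise ratio is bounded and the conditioning is polynomial in $n$, it also matches the hindsight benchmark up to an explicit additive remainder (Theorem 2). For Gaussian curves under polynomial decay conditions, and cut-offs up to $\sqrt n$, it removes a fixed proportion of the FPCA error, also when predicting at a new curve (Theorem 3). The number three and the logarithm in the remainder are both necessary (Theorem 4).

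The mechanism is that a second order gain can pay for a first order one. A Stein-type correction of three coefficients saves a small amount, typically of order $n^{-2}$. This covers the expected damage done by a rule that leaves FPCA only on strong evidence. The evidence required is logarithmic in the amount saved, and so it is negligible beside a nonparametric risk.

Earlier work treats domination and efficiency separately. For fixed $k\ge3$ and a known or independently estimated variance, shrinking the retained coefficients gives domination (James and Stein (1961), Berger (1976)), but leaves the truncation bias untouched. Sclove, Morris, and Radhakrishnan (1972) dominated a preliminary test estimator. Oracle inequalities for spectral methods with known variance are due to Kneip (1994), Bellec (2018), and Bellec and Yang (2019) for prediction, and to Cavalier and Golubev (2006) and Golubev (2010) for estimation. Their remainders are positive, so they do not give domination. Peng and Yang (2022) showed that averaging nested linear models can beat selection asymptotically. Chakraborty and Panaretos (2016) improved functional ridge regression by leaving the leading components unpenalized. Kim et al. (2026) proved that well-tuned principal component regression is, up to constant factors, as good as any monotone spectral filter; our comparisons are exact. Closest in spirit are Trippe, Deshpande, and Broderick (2022), who abandon a default estimate when a confidence bound favours an alternative. They control the probability of a harmful switch, and note that the risk may still increase. We know of no earlier estimator that dominates an arbitrarily tuned FPCA estimator and is also oracle efficient.

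Section 2 sets the notation. Section 3 defines the estimator and states its properties. Section 4 gives the two impossibility results, and Section 5 has some comments. Proofs and technical lemmas are in the Appendix.

## 2. FPCA Estimators and Their Conditional Errors

Write $\Gamma_nx=n^{-1}\sum_i\langle X_i,x\rangle X_i$ and $\Delta_nx=n^{-1}\sum_i\langle X_i,x\rangle Y_i$. Let $r$ be the rank of $\Gamma_n$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_r>0$ and orthonormal eigenfunctions $\hat v_j$. For $0\le i\le l\le r$ and $\alpha\ge0$, put
$$\hat\theta_{i,l}^{\alpha}=\sum_{j\le i}\frac{\Delta_n\hat v_j}{\hat\lambda_j}\hat v_j+\sum_{i<j\le l}\frac{\Delta_n\hat v_j}{\hat\lambda_j+\alpha}\hat v_j .\tag{2.1}$$
The FPCA estimator $\hat\theta_k$ corresponds to $i=l=k$, and the estimator of Ferraty et al. (2012) to $i=0$. Other values of $i$ presmooth only the trailing components, in the manner of Chakraborty and Panaretos (2016).

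Throughout, $L$ is one of the two losses
$$L(\hat\theta)=\|\hat\theta-\theta\|^2\quad\text{(estimation)},\qquad L(\hat\theta)=\frac1n\sum_{i=1}^n\langle\hat\theta-\theta,X_i\rangle^2\quad\text{(prediction)}.$$
The conditional error is $\mathcal E(\hat\theta)=E_{\mathcal X^n}L(\hat\theta)$, where $E_{\mathcal X^n}$ is expectation given $X_1,\dots,X_n$. We assume the following.

(H.1) The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the curves, with $\sigma>0$.

The vectors $u_j=(n\hat\lambda_j)^{-1/2}(\langle X_i,\hat v_j\rangle)_{i\le n}$, $j\le r$, are orthonormal. Complete them to an orthonormal basis of $\mathbb R^n$, using only the curves, and let $z_j$ be the coordinates of $(Y_1,\dots,Y_n)$ in this basis. Given the curves,
$$z=\mu+\zeta,\qquad \zeta\sim N(0,\sigma^2I_n),$$
where $\mu_j=(n\hat\lambda_j)^{1/2}\langle\theta,\hat v_j\rangle$ for $j\le r$, and $\mu_j=0$ otherwise. A vector $\delta\in\mathbb R^n$ defines the estimate $\theta[\delta]=\sum_{j\le r}(n\hat\lambda_j)^{-1/2}\delta_j\hat v_j$. Introduce the nondecreasing weights
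$$a_j=\frac1{n\hat\lambda_{\min(j,r)}}\quad\text{(estimation)},\qquad a_j=\frac1n\quad\text{(prediction)}.$$
Set $\langle x,y\rangle_a=\sum_{j\le n}a_jx_jy_j$, with norm $|\cdot|_a$, and $\ell(\delta)=|\delta-\mu|_a^2$. Then
$$L(\theta[\delta])\le L_\perp+\ell(\delta),\quad\text{with equality if }\delta_j=0\text{ for all }j>r.\tag{2.2}$$
For estimation, $L_\perp$ is the squared distance from $\theta$ to the span of the curves. For prediction, it is zero.

A *filter* is a vector $f\in[0,1]^n$. We write $fz=(f_jz_j)_{j\le n}$, and $\kappa(f)$ for the last index with $f_j\neq0$. The estimator (2.1) is $\theta[\varphi z]$, where $\varphi_j$ equals $1$ for $j\le i$, $\hat\lambda_j/(\hat\lambda_j+\alpha)$ for $i<j\le l$, and $0$ for $j>l$.

## 3. Presmoothing with FPCA as the Default

The estimator to be improved is $\hat\theta_{\hat k}$, where $\hat k$ is subject only to the next condition.

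(H.2) $N$ is an integer that depends only on the curves, with $3\le N\le\min(r,n/2)$, and $\hat k$ is a possibly randomized statistic with values in $\{3,\dots,N\}$.

Let $\mathcal F$ be the set of filters $\varphi$ of (2.1) with $3\le i\le l\le N$ for which $\sum_j\varphi_j$ is a multiple of $n^{-2}$. Its cardinality $M$ is at most $n^5$, and it contains the filter $\hat e$ of $\hat\theta_{\hat k}$. Let $T=\{\lfloor n/2\rfloor+1,\dots,n-1\}$ and $m=\#T$. Since $n\ge6$, we have $m\ge n/3$.

**Step 1.** For $f\in\mathcal F$, put $D_f=\sum_ja_j(f_j-\hat e_j)$ and define the *balanced* candidate $\delta^f$ by
$$\delta^f_j=f_jz_j\quad(j\notin T),\qquad \delta^f_j=-\frac{D_f}{ma_j}z_j\quad(j\in T).\tag{3.1}$$
In particular, $\delta^{\hat e}=\hat ez$.

**Step 2.** Compute
$$\hat\sigma^2=\frac1m\sum_{j\in T}z_j^2,\qquad q=\frac{z_n^2}{z_1^2+z_2^2+z_3^2+z_n^2},\qquad \tau=\frac m2\Big\{\Big(\frac{64Ma_N}{a_1q^2}\Big)^{4/m}-1\Big\},$$
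and let $\operatorname{pen}(k)=a_k\hat\sigma^2(64\tau+k^2/m)$. Put $\pi_{\hat e}=0$, and $\pi_f=\operatorname{pen}(\hat k)+\operatorname{pen}(\kappa(f))$ for $f\ne\hat e$.

**Step 3.** Let $\hat w$ minimize the convex function
$$Q(w)=\frac12\Big|z-\sum_fw_f\delta^f\Big|_a^2+\sum_fw_f\Big(\frac12|z-\delta^f|_a^2+\pi_f\Big)\tag{3.2}$$
over probability vectors on $\mathcal F$, and put $\hat\delta=\sum_f\hat w_f\delta^f$. All minimizers give the same $\hat\delta$.

**Step 4.** With $\psi=(a_1q/9)(-3z_1,-3z_2,-3z_3,0,\dots,0,z_n)$, define
$$\tilde\delta_j=\hat\delta_j+\psi_j/a_j,\qquad \tilde\theta=\theta[\tilde\delta].\tag{3.3}$$

**Remark 1.** Step 3 is the $Q$-aggregation of Dai, Rigollet, and Zhang (2012), which Bellec (2018) applied to affine estimators. Favouring one competitor heavily, at a logarithmic cost against the others, is an idea from online learning (Even-Dar et al. (2008)). Here the favourite is itself chosen from the responses.

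**Remark 2.** For functional data one usually has $r=n$. Then $\mu$ ranges over all of $\mathbb R^n$, and $\hat\sigma^2$ can overestimate $\sigma^2$ by any amount. Step 1 deals with this difficulty. It gives all candidates the same weighted trace, so that (3.2) needs no Mallows correction. The statistic $\hat\sigma^2$ enters only the penalties, where overestimation is conservative. The last coordinate of $\psi$ plays the same role in Step 4.

### 3.1. Domination

**Theorem 1.** *Under (H.1) and (H.2), for every $\theta\in H$ and every $\sigma>0$,*
$$\mathcal E(\tilde\theta)\le\mathcal E(\hat\theta_{\hat k})-\frac{a_1}9E_{\mathcal X^n}(qz_n^2)<\mathcal E(\hat\theta_{\hat k}).$$

**Remark 3.** Nothing is assumed about the law of the curves or the spacing of the eigenvalues. The rule $\hat k$ may be GCV, AIC, BIC, or any form of cross-validation over $\{3,\dots,N\}$. The proof remains valid for any finite family of filters, depending only on the curves, that equal one on $\{1,2,3\}$, vanish beyond $N$, and include the cut-offs at $3,\dots,N$. A much coarser grid can therefore be used without losing the domination.

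### 3.2. Comparison with the best presmoothing

The next assumption involves a constant $B\ge1$, which the estimator does not use.

(H.3) $\operatorname{tr}(\Gamma_n)\|\theta\|^2\le B\sigma^2$ and $a_N\le n^Ba_1$.

The second condition always holds for prediction. For estimation, it says that $\hat\lambda_N\ge n^{-B}\hat\lambda_1$.

**Theorem 2.** *Under (H.1)–(H.3), there is a constant $C$, depending only on $B$, such that*
$$\mathcal E(\tilde\theta)\le E_{\mathcal X^n}\Big[\inf_{0\le i\le l\le N,\ \alpha\ge0}\Big\{L(\hat\theta^\alpha_{i,l})+C\sigma^2a_{K}\Big(\log n+\frac{K^2}n\Big)\Big\}\Big],\qquad K=\max(l,\hat k).$$

For prediction, $a_K=1/n$, and we obtain the following.

**Corollary 1.** *For the prediction loss, if (H.1)–(H.3) hold and $N\le\sqrt n$, then*
$$\mathcal E(\tilde\theta)<\mathcal E(\hat\theta_{\hat k})\qquad\text{and}\qquad\mathcal E(\tilde\theta)\le E_{\mathcal X^n}\Big[\inf_{0\le i\le l\le N,\ \alpha\ge0}L(\hat\theta^\alpha_{i,l})\Big]+\frac{C\sigma^2\log n}n .$$

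**Remark 4.** The infimum is inside the expectation. The benchmark thus covers every data-driven choice of the presmoothing parameters. For estimation, it also covers the infeasible choice that Ferraty et al. (2012) call $opt_{R(\theta)}$.

### 3.3. First order efficiency

We now fix $\theta$ and $\sigma$, and let $n$ grow. Write $\Gamma$ for the covariance operator of the curves, $(\lambda_j,v_j)$ for its eigenelements, and $R_k=\theta-\sum_{j\le k}\langle\theta,v_j\rangle v_j$. The symbol $\asymp$ means that a ratio stays between two positive constants.

(H.4) The $X_i$ are independent copies of a centred Gaussian element with $\lambda_j\asymp j^{-p}$ for some $p>1$, and $N=\lfloor\sqrt n\rfloor$.

(H.5) $\|R_k\|^2\asymp k^{-s}$ for some $s>0$.

For an independent pair $(X_{n+1},Y_{n+1})$, let $\mathcal E^{\rm new}(\hat\theta)=E_{\mathcal X^n}(Y_{n+1}-\langle\hat\theta,X_{n+1}\rangle)^2-\sigma^2$.

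**Theorem 3.** *Under (H.1) and (H.4), the following statements hold for almost every sequence of curves, with $\hat k$ ranging over all rules that satisfy (H.2).*

*(a) For every $\eta>0$ there is $C_\eta$ such that, for all large $n$ and all $\hat k$,*
$$\mathcal E(\tilde\theta)\le(1+\eta)\inf_{0\le i\le l\le n,\ \alpha\ge0}\mathcal E(\hat\theta^\alpha_{i,l})+C_\eta\frac{(\log n)^{p+1}}n .$$

*(b) If (H.5) also holds, then*
$$\limsup_{n\to\infty}\ \sup_{\hat k}\ \frac{\mathcal E(\tilde\theta)}{\mathcal E(\hat\theta_{\hat k})}<1 .$$

*(c) If (H.5) holds and $\tilde\theta$ is built with the prediction weights, the inequality in (b) also holds with $\mathcal E^{\rm new}$ in place of $\mathcal E$.*

**Remark 5.** In this setting, the benefit of presmoothing persists as the sample grows, and no selection rule allowed by (H.2) can recover it. Moreover, the bound in (a) does not involve $\hat k$. Even when $\hat\theta_{\hat k}$ is inconsistent, the estimator that dominates it is efficient in the sense of (a).

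## 4. Limits of the Improvement

The next theorem applies to all estimators, including those that know $\sigma$.

**Theorem 4.** *Assume (H.1), and fix the curves, $\sigma$, and an integer $1\le k\le r$. Let $\check\theta$ satisfy $\mathcal E(\check\theta)\le\mathcal E(\hat\theta_k)$ for all $\theta\in H$.*

*(a) If $k\le2$, then $\check\theta=\hat\theta_k$ almost surely. For the prediction loss, this is to be read as equality of the fitted values.*

*(b) There is an absolute constant $\Lambda_0$ with the following property. If $k<r$, $\rho>0$, and $\Lambda=n\hat\lambda_{k+1}\rho^2/(k^2\sigma^2)\ge\Lambda_0$, then for some $\theta$ with $\|\theta\|\le\rho$,*
$$\mathcal E(\check\theta)\ge\mathcal E(\hat\theta_{k+1})+\tfrac12\sigma^2a_{k+1}\log\Lambda .$$

**Remark 6.** Take $\rho^2=B\sigma^2/\operatorname{tr}(\Gamma_n)$ and $k$ fixed. If $\hat\lambda_{k+1}/\operatorname{tr}(\Gamma_n)$ stays away from zero, then $\log\Lambda\sim\log n$, and (b) matches the order of the remainder of Theorem 2 at $l=k+1$. Without the domination requirement, and with $\sigma$ known, the best cut-off for prediction can be matched to within $C\sigma^2/n$ (Bellec and Yang (2019)). The logarithm is therefore the price of never being worse than FPCA.

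## 5. Comments

With Gaussian errors and at least three components, FPCA can be replaced by an estimator that is better at every slope and, under the conditions of Theorem 3, better at first order. The situation is not symmetric. For fixed $\alpha>0$, the estimator $\hat\theta^\alpha_{0,k}$ is the posterior mean when $\theta$ lies in the span of $\hat v_1,\dots,\hat v_k$ with independent $N(0,\sigma^2/(n\alpha))$ coefficients. Its conditional error cannot be improved uniformly.

Some restrictions should be kept in mind. The proof of exact domination uses normality of the errors, and the estimator depends on which loss is chosen. For prediction at a new curve we prove only the asymptotic statement of Theorem 3(c). The numerical constants were chosen to simplify the proofs, and we make no claim about the size of the gain in small samples.

## Appendix

Except in Lemma A.4, $E$ and $P$ are conditional on the curves. We write $|\cdot|$ for the Euclidean norm and $V_k=\sum_{j\le k}a_j$. The proofs use the lemmas of Section A.5, and $\Omega$ is the random variable of Lemma A.2.

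### A.1. Proof of Theorem 1

Every candidate equals $z_j$ at $j=1,2,3$ and vanishes at $j=n$, so the same is true of $\hat\delta$. Lemmas A.1 and A.2, with (2.2), give
$$\mathcal E(\tilde\theta)\le L_\perp+E\{\ell(\hat\delta)-\Omega\}-\frac{a_1}9E(qz_n^2).\tag{A.1}$$
By Lemma A.3(i), $\ell(\hat\delta)-\Omega\le\ell(\hat ez)$. Finally, $L_\perp+E\ell(\hat ez)=\mathcal E(\hat\theta_{\hat k})<\infty$, and $qz_n^2>0$ almost surely. ∎

### A.2. Proof of Theorem 2

Here $C$ depends only on $B$. By (H.3), and since $\hat\lambda_j\le\operatorname{tr}(\Gamma_n)/j$,
$$|\mu|^2\le Bn\sigma^2,\qquad\sum_{j\in T}\mu_j^2\le2B\sigma^2.$$
Let $G=\{|\zeta|^2\le4n\sigma^2,\ q\ge n^{-4B-5}\}$. The density of $z_n$ is at most $1/\sigma$. For $t\le1/2$, it follows that
$$P(q<t)\le P\{z_n^2\le2t(z_1^2+z_2^2+z_3^2)\}\le C\sqrt{tn}.$$
Together with the exponential tail of $|\zeta|^2$, this gives $P(G^c)\le Cn^{-2B-2}$. On $G$ we have $\hat\sigma^2\le C\sigma^2$. We also have $\tau\le C\log n$, because $(\log n)/m$ is bounded. Hence, on $G$,
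$$\operatorname{pen}(k)\le C\sigma^2a_k(\log n+k^2/n).\tag{A.2}$$

*Discretization.* Let $\varphi$ be the filter of $\hat\theta^\alpha_{i,l}$, with $l\le N$. Replace $i$ and $l$ by $\max(i,3)$ and $\max(l,3)$, and then decrease $\alpha$, if necessary, until the sum of the entries reaches the next multiple of $n^{-2}$. This produces $f\in\mathcal F$ with $\kappa(f)=\max(l,3)$ and $0\le f_j-\varphi_j\le n^{-2}$ for $j>3$. For these $j$,
$$(f_jz_j-\mu_j)^2-(\varphi_jz_j-\mu_j)^2\le2n^{-2}|z_j|(|z_j|+|\mu_j|).$$
Thus, on $G$,
$$\ell(fz)\le\ell(\varphi z)+a_3(\zeta_1^2+\zeta_2^2+\zeta_3^2)+C\sigma^2a_{\kappa(f)}.\tag{A.3}$$

*Balancing.* With $K=\max(l,\hat k)$, we have $|D_f|\le Ka_K$, and $a_j\ge a_K$ on $T$. Therefore
$$\ell(\delta^f)-\ell(fz)=\sum_{j\in T}\Big(\frac{2D_f}mz_j\mu_j+\frac{D_f^2z_j^2}{m^2a_j}\Big)\le a_K\Big(\sum_{j\in T}\mu_j^2+\frac{2K^2\hat\sigma^2}m\Big).$$
Combine this with Lemma A.3(ii), (A.2), and (A.3). On $G$, simultaneously for all $(i,l,\alpha)$,
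$$\ell(\hat\delta)-\Omega\le\ell(\varphi z)+a_3(\zeta_1^2+\zeta_2^2+\zeta_3^2)+C\sigma^2a_K(\log n+K^2/n).\tag{A.4}$$

*The complement of $G$.* Lemma A.3(i) gives, everywhere,
$$\ell(\hat\delta)-\Omega\le\ell(\hat ez)\le\ell(\varphi z)+a_N(|\mu|^2+|\zeta|^2).\tag{A.5}$$
By the Cauchy–Schwarz inequality,
$$E\{a_N(|\mu|^2+|\zeta|^2)1_{G^c}\}\le C\sigma^2a_1n^{B+1}P(G^c)^{1/2}\le C\sigma^2a_1.\tag{A.6}$$
Take the infimum in (A.4) on $G$ and in (A.5) on $G^c$, integrate, and use (A.1). The terms $3\sigma^2a_3$ and $C\sigma^2a_1$ are absorbed in the remainder, because $K\ge3$. ∎

### A.3. Proof of Theorem 3

We work with curves for which the conclusions of Lemma A.4 hold. Then $r=n$, (H.3) holds for a fixed $B$, and
$$a_j\asymp j^u/n\qquad(1\le j\le n),$$
where $u=p$ for estimation and $u=0$ for prediction. Let $\eta>0$ be small. The constants $c$ and $C$ do not depend on $n$, $\hat k$, or $\eta$. We write $\rho_n$ for any quantity of the form $C_\eta(\log n)^{p+1}/n$.

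Since $V_k\ge cka_k$, separating the cases $k\ge(\log n)/(c\eta)$ and $k<(\log n)/(c\eta)$ gives, for every $\eta>0$,
$$a_k\log n\le\eta V_k+\rho_n.\tag{A.7}$$
Lemma 1 of Laurent and Massart (2000), with $\sum_{j\le k}a_j^2\le a_kV_k$, shows that
$$\sum_{j\le k}a_j\zeta_j^2\ge\sigma^2\{V_k-2(ya_kV_k)^{1/2}\}$$
with probability at least $1-e^{-y}$. Let $G'$ be the intersection of $G$ with these events for $k\le N$ and $y=(2B+3)\log n$. Then $P(G'^c)\le Cn^{-2B-2}$, so (A.6) holds for $G'$. Apply (A.7), with a smaller value of $\eta$, and (A.2). On $G'$, for all $k\le N$,
$$\sum_{j\le k}a_j\zeta_j^2\ge(1-\eta)\sigma^2V_k-\rho_n,\qquad\operatorname{pen}(k)\le\eta\sum_{j\le k}a_j\zeta_j^2+\rho_n.\tag{A.8}$$

*Proof of (a).* Fix $f\in\mathcal F$, work on $G'$, and put $U=\ell(\delta^f)+\operatorname{pen}(\kappa(f))+\Omega$. If $\hat w_{\hat e}>0$, then (A.8) and Lemma A.3(iii) give
$$\operatorname{pen}(\hat k)\le\eta\ell(\hat ez)+\rho_n\le C\eta\{U+\operatorname{pen}(\hat k)\}+\rho_n .$$
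For small $\eta$, it follows in all cases that $\hat w_{\hat e}\operatorname{pen}(\hat k)\le C\eta U+\rho_n$. Also, since $N\le\sqrt n$,
$$|\delta^f-fz|_a^2\le\frac{(Na_N)^2\hat\sigma^2}{m\,a_{\lfloor n/2\rfloor+1}}\le\frac Cn ,$$
so that $\ell(\delta^f)\le(1+\eta)\ell(fz)+\rho_n$. Lemma A.3(ii) now yields, on $G'$,
$$\ell(\hat\delta)\le(1+C\eta)\ell(fz)+Ca_{\kappa(f)}\log n+C\Omega+\rho_n.\tag{A.9}$$

Let $\varphi$ be the filter of any $\hat\theta^\alpha_{i,l}$, and call its conditional error $\mathcal E_\varphi$. The filter is nonincreasing. Set to zero its entries smaller than $\eta$, and let $l'$ be the number of entries that remain. The new filter $\varphi'$ is again of the form (2.1), and
$$\mathcal E_{\varphi'}\le(1-\eta)^{-2}\mathcal E_\varphi,\qquad\sigma^2V_{l'}\le\eta^{-2}\mathcal E_\varphi .$$
Suppose that $l'\le N$, and let $f$ be the discretization of $\varphi'$ from (A.3). By (A.7) with $\eta^3$ in place of $\eta$, we have $a_{\kappa(f)}\log n\le C\eta\mathcal E_\varphi+\rho_n$. Integrate (A.9), using (A.3) on $G'$, (A.5) and (A.6) on its complement, and $E\Omega\le\sigma^2a_1$. With (A.1), this gives
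$$\mathcal E(\tilde\theta)\le(1+C\eta)\mathcal E_\varphi+\rho_n .$$

If instead $l'>N$, then $\mathcal E_\varphi\ge\eta^2\sigma^2V_N\ge c\eta^2n^{(u-1)/2}$. For large $n$, this exceeds the error of an estimator already covered. For estimation, take the zero estimator. For prediction, take the cut-off at $\lceil n^{1/(p+1)}\rceil$, whose error is $O(n^{-p/(p+1)})$. Rescaling $\eta$ proves (a).

*Proof of (b).* Write $\mathcal E(\hat\theta_k)=b_k+\sigma^2V_k$ and $v=p+s-u$. We claim that $b_k\asymp k^{-v}$ for $1\le k\le cn^{1/(s+2)}$. For estimation, $b_k=\|\hat R_k\|^2$, and this is Lemma A.4(iii). For prediction, use that lemma in the bounds
$$\hat\lambda_{Ak}(\|\hat R_k\|^2-\|\hat R_{Ak}\|^2)\le b_k\le\hat\lambda_k\|\hat R_k\|^2,$$
with a large fixed integer $A$.

Let $k^*$ minimize $\mathcal E(\hat\theta_k)$ over $3\le k\le N$, and let $\mathcal E^*$ be the minimum. Put $\nu_n=n^{1/(p+s+1)}$, which is $o(n^{1/(s+2)})$. As $b_k$ is nonincreasing and $V_k\asymp k^{u+1}/n$,
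$$k^*\asymp\nu_n,\qquad\mathcal E^*\asymp b_{k^*}\asymp V_{k^*}\asymp\nu_n^{u+1}/n .$$
In particular, $\rho_n=o(\mathcal E^*)$. By (A.8), $L(\hat\theta_k)\ge(1-\eta)\mathcal E^*-\rho_n$ on $G'$ for all $3\le k\le N$. Since $\eta$ is arbitrary,
$$\inf_{\hat k}\mathcal E(\hat\theta_{\hat k})\ge(1-o(1))\mathcal E^*.\tag{A.10}$$

Choose a fixed integer $A'$ with $b_{A'k^*}\le b_{k^*}/2$. Take $i=k^*$, $l=A'k^*$, and $\alpha=\hat\lambda_{k^*}/t$, where $0<t\le1$. Then $ct\le\varphi_j\le t$ for $i<j\le l$, and
$$\mathcal E(\hat\theta^\alpha_{i,l})\le\mathcal E^*-ct(b_i-b_l)+t^2\sigma^2V_l\le(1-ct+Ct^2)\mathcal E^*.$$
Fix a small $t$, and then apply (a) with a small $\eta$. For some $c_0>0$ and all large $n$,
$$\sup_{\hat k}\mathcal E(\tilde\theta)\le(1-c_0)\mathcal E^*.\tag{A.11}$$
With (A.10), this proves (b).

*Proof of (c).* By construction, $|\tilde\delta_j|\le|z_j|$ for $j\le N$ and for $j=n$. On $T$ we have $|\tilde\delta_j|\le(N/m)|z_j|$, and the other coordinates vanish. By Lemma A.4(i),
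$$E\|\tilde\theta-\theta\|^2\le C\Big(1+\frac{N^{p+1}}n+\frac{N^2}mn^{p-1}+n^{p-1}\Big)\le Cn^{p-1}.$$
The same bound holds for $\hat\theta_{\hat k}$. Now $\mathcal E^{\rm new}(\hat\theta)=E\langle\Gamma(\hat\theta-\theta),\hat\theta-\theta\rangle$, and $\mathcal E(\hat\theta)$ is the same expression with $\Gamma_n$ in place of $\Gamma$. For both estimators, uniformly in $\hat k$, Lemma A.4(ii) gives
$$\mathcal E^{\rm new}=(1+o(1))\mathcal E+O\big((\log n)^p/n\big)=(1+o(1))\mathcal E+o(\mathcal E^*).$$
Now apply (A.10) and (A.11). ∎

### A.4. Proof of Theorem 4

By scaling, take $\sigma=1$. Put $\delta_j=(n\hat\lambda_j)^{1/2}\langle\check\theta,\hat v_j\rangle$ for $j\le r$. When $\theta$ is in the span of the curves, $L(\check\theta)$ equals $\sum_{j\le r}a_j(\delta_j-\mu_j)^2$ plus, for estimation, the squared norm of the component of $\check\theta$ orthogonal to that span.

*Proof of (a).* Restrict $\theta$ to the span of $\hat v_1,\dots,\hat v_k$, where $\mathcal E(\hat\theta_k)=V_k$. For $j\le k$, write $E(\delta_j\mid z_1,\dots,z_k)=z_j+g_j$; the function $g$ does not depend on $\theta$. By Jensen's inequality, $\sum_{j\le k}a_jE(2g_j\zeta_j+g_j^2)\le0$. Since $a_j\le a_k$,
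$$\sum_{j\le k}E\Big(z_j+\frac{a_j}{a_k}g_j-\mu_j\Big)^2\le k+\frac1{a_k}\sum_{j\le k}a_jE(2g_j\zeta_j+g_j^2)\le k .$$
The usual estimator of a normal mean is admissible under squared error loss in dimensions one and two (Stein (1956)). By strict convexity, $g=0$ almost everywhere. The conditional means of the first $k$ coordinates then account for the whole error $V_k$. Their conditional variances, and all the other terms of the loss, must vanish. As the laws of the responses are mutually equivalent, the conclusion holds under every $\theta$.

*Proof of (b).* Let $h^2=k\Lambda/2$ and $t=(\log\Lambda)^{1/2}$. Give $\mu_1,\dots,\mu_k$ independent priors with density $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$. Take $\theta$ in the span of $\hat v_1,\dots,\hat v_{k+1}$. Let $E_0$ and $E_1$ denote joint expectation over the prior and the data when $\mu_{k+1}=0$ and $\mu_{k+1}=t$, respectively. In both cases,
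$$\|\theta\|^2\le\rho^2\,\frac{kh^2+t^2}{k^2\Lambda}\le\rho^2.$$
The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk of each of the first $k$ coordinates from below by $(1+\pi^2/h^2)^{-1}\ge1-20/(k\Lambda)$. Under either prior, these coordinates therefore contribute at least $V_k-20a_{k+1}/\Lambda$ to the error.

The domination then forces $E_0\delta_{k+1}^2\le20/\Lambda$. The likelihood ratio of the two laws is $\exp(tz_{k+1}-t^2/2)$, with second moment $\Lambda$ under $E_0$. As in Brown and Low (1996), the Cauchy–Schwarz inequality gives $|E_1\delta_{k+1}|\le\sqrt{20}$. Hence, if $t\ge\sqrt{20}$,
$$E_1L(\check\theta)\ge V_{k+1}+a_{k+1}\{(t-\sqrt{20})^2-1-20/\Lambda\}.$$
The expression in braces is at least $t^2/2$ once $\Lambda$ exceeds an absolute constant. Since $\mathcal E(\hat\theta_{k+1})=V_{k+1}$ on the support of the prior, the result follows. ∎

### A.5. Technical lemmas

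**Lemma A.1.** *If $\delta$ is an estimator with $\delta_j=z_j$ for $j\le3$ and $\delta_n=0$, and $\delta'_j=\delta_j+\psi_j/a_j$, then*
$$E\{\ell(\delta')-\ell(\delta)\}\le-\frac{a_1}9E(qz_n^2)-\sigma^2a_1E(q^2).$$

**Proof.** Since $\mu_n=z_n-\zeta_n$,
$$\ell(\delta')-\ell(\delta)=2\sum_j\psi_j\zeta_j-2\psi_nz_n+\sum_j\psi_j^2/a_j .$$
Here $\psi_nz_n=a_1qz_n^2/9$ and $\sum_j\psi_j^2/a_j\le a_1qz_n^2/9$. As a function of $(z_1,z_2,z_3,z_n)$, the field $\psi$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Direct differentiation gives
$$\sum_{j\le3}\partial_j(qz_j)=q+2q^2,\qquad\partial_n(qz_n)=3q-2q^2,$$
and hence $\operatorname{div}\psi=-8a_1q^2/9$. By Gaussian integration by parts, $2E\sum_j\psi_j\zeta_j=-(16/9)\sigma^2a_1E(q^2)$. ∎

**Lemma A.2.** *There is a random variable $\Omega\ge0$, with $E\Omega\le\sigma^2a_1E(q^2)$, such that for all $f,g\in\mathcal F$ and every value of $\hat k$,*
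$$2\langle\zeta,\delta^g-\delta^f\rangle_a\le\tfrac18|\delta^g-\delta^f|_a^2+\operatorname{pen}(\kappa(f))+\operatorname{pen}(\kappa(g))+\Omega .$$

**Proof.** For a standard normal $Z$, any real $b$, and $\beta\ge0$,
$$Ee^{-\beta(Z+b)^2}\le(1+2\beta)^{-1/2}.\tag{A.12}$$
We first show that, for $|t|\le1/2$,
$$E\exp\{(tz_j\zeta_j-2t^2z_j^2)/\sigma^2\}\le e^t.\tag{A.13}$$
Take $\sigma=1$, and note that
$$-\tfrac12\zeta_j^2+tz_j\zeta_j-2t^2z_j^2=-\tfrac12\{(1-t)z_j-\mu_j\}^2-\tfrac32t^2z_j^2.$$
Change the variable of integration to $(1-t)z_j-\mu_j$ and apply (A.12). The expectation is at most $\{(1-t)^2+3t^2\}^{-1/2}$. Since $e^{-2t}\le1-2t+4t^2$, (A.13) follows.

Fix $f$ and $g$, and put $K=\max(\kappa(f),\kappa(g))$. By (3.1), $\delta^g_j-\delta^f_j=h_jz_j$ for a vector $h$ that does not depend on $\hat k$ and satisfies $\sum_ja_jh_j=0$. It is supported on $\{4,\dots,K\}\cup T$, with $|h_j|\le1$ for $j\le K$ and $|a_jh_j|\le Ka_K/m$ on $T$. Set
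$$t_j=\frac{a_jh_j}{32a_K},\qquad\xi_{f,g}=\sigma^{-2}\sum_j(t_jz_j\zeta_j-2t_j^2z_j^2).$$
Then $|t_j|\le1/2$ and $\sum_jt_j=0$, so (A.13) gives $Ee^{\xi_{f,g}}\le1$. Moreover,
$$2\langle\zeta,\delta^g-\delta^f\rangle_a=64a_K\sigma^2\xi_{f,g}+\frac1{8a_K}\sum_ja_j^2h_j^2z_j^2\le64a_K\sigma^2\xi_{f,g}+\frac18|\delta^g-\delta^f|_a^2+\frac{a_KK^2\hat\sigma^2}{8m}.$$
The stated inequality therefore holds with
$$\Omega=64a_N(\sigma^2\xi^*-\hat\sigma^2\tau)_+,\qquad\xi^*=\max_{f,g}\xi_{f,g}.$$

The pair $(\xi^*,\hat\sigma^2)$ depends only on $z_4,\dots,z_{n-1}$, so it is independent of $q$, and $\tau$ is a function of $q$. Use $x_+\le e^{x/2}$, the Cauchy–Schwarz inequality, $Ee^{\xi^*}\le M^2$, and (A.12). This gives
$$E(\Omega\mid q)\le64a_N\sigma^2M(1+2\tau/m)^{-m/4}=\sigma^2a_1q^2,$$
by the definition of $\tau$. ∎

The next lemma rests on the usual optimality argument for $Q$-aggregation; compare Proposition 3.2 of Bellec (2018).

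**Lemma A.3.** *For every $f\in\mathcal F$:*

*(i) $\ell(\hat\delta)\le\ell(\hat ez)+\Omega$;*

*(ii) $\ell(\hat\delta)\le\ell(\delta^f)+2\operatorname{pen}(\kappa(f))+2\hat w_{\hat e}\operatorname{pen}(\hat k)+\Omega$;*

*(iii) if $\hat w_{\hat e}>0$, then $\ell(\hat ez)\le C\{\ell(\delta^f)+\operatorname{pen}(\kappa(f))+\operatorname{pen}(\hat k)+\Omega\}$, with $C$ absolute.*

**Proof.** Up to a term that does not depend on $g$, the derivative $\partial Q/\partial w_g$ at $\hat w$ is
$$\ell(\delta^g)-2\langle\zeta,\delta^g\rangle_a-\tfrac12|\delta^g-\hat\delta|_a^2+\pi_g .$$
It is minimal on the support of $\hat w$. So, if $\hat w_g>0$,
$$\ell(\delta^g)-\tfrac12|\delta^g-\hat\delta|_a^2\le\ell(\delta^f)-\tfrac12|\delta^f-\hat\delta|_a^2+2\langle\zeta,\delta^g-\delta^f\rangle_a+\pi_f-\pi_g.\tag{A.14}$$
Average over $g$ with weights $\hat w_g$, and use the identity
$$\sum_g\hat w_g|\delta^g-x|_a^2=|\hat\delta-x|_a^2+\sum_g\hat w_g|\delta^g-\hat\delta|_a^2$$
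at $x=\mu$ and $x=\delta^f$. We obtain
$$\ell(\hat\delta)\le\ell(\delta^f)+\sum_g\hat w_g\Big\{2\langle\zeta,\delta^g-\delta^f\rangle_a-\tfrac12|\delta^g-\delta^f|_a^2+\pi_f-\pi_g\Big\}.$$
If $f=\hat e$, the expression in braces is zero for $g=\hat e$, and at most $\Omega$ otherwise, by Lemma A.2. This proves (i), and (ii) for $f=\hat e$. If $f\ne\hat e$, it is at most $2\operatorname{pen}(\kappa(f))+\Omega$ for $g\neq\hat e$. For $g=\hat e$, the same bound holds after adding $2\operatorname{pen}(\hat k)$. This proves (ii).

For (iii), take $g=\hat e$ in (A.14) and apply Lemma A.2:
$$\ell(\hat ez)\le\tfrac12|\hat ez-\hat\delta|_a^2+\tfrac18|\hat ez-\delta^f|_a^2+\ell(\delta^f)+2\operatorname{pen}(\kappa(f))+2\operatorname{pen}(\hat k)+\Omega .$$
The first term on the right is at most $\frac58\ell(\hat ez)+\frac52\ell(\hat\delta)$, and the second is at most $\frac14\ell(\hat ez)+\frac14\ell(\delta^f)$. Move $\frac78\ell(\hat ez)$ to the left, and bound $\ell(\hat\delta)$ by (ii). ∎

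**Lemma A.4.** *Let $\hat R_k=\theta-\sum_{j\le k}\langle\theta,\hat v_j\rangle\hat v_j$. Under (H.4), almost surely for all large $n$, and with nonrandom constants:*

*(i) $\hat\lambda_j\asymp j^{-p}$ for $1\le j\le n$;*

*(ii) $|\langle(\Gamma_n-\Gamma)x,x\rangle|\le C(\log n)^{-1/2}\{\langle\Gamma x,x\rangle+(n^{-1}\log n)^p\|x\|^2\}$ for all $x\in H$;*

*(iii) if (H.5) holds, $\|\hat R_k\|^2\asymp k^{-s}$ for $1\le k\le n^{1/(s+2)}$.*

**Proof.** We use two known bounds, writing $\|\cdot\|_\infty$ for the operator norm. First, let $\Sigma_n$ be the empirical covariance of $n$ independent centred Gaussian elements with covariance $\Sigma$, and put $r_\Sigma=\operatorname{tr}(\Sigma)/\|\Sigma\|_\infty$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\Sigma_n-\Sigma\|_\infty\le C\|\Sigma\|_\infty\Big\{\Big(\frac{r_\Sigma+t}n\Big)^{1/2}+\frac{r_\Sigma+t}n\Big\}\tag{A.15}$$
(Koltchinskii and Lounici (2017)). Second, a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$ has smallest singular value at least $\sqrt{d_1}-\sqrt{d_2}-t$, with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001)). All failure probabilities below are summable in $n$, so the Borel–Cantelli lemma applies.

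(i) By the min-max principle, $\hat\lambda_j$ is at most the norm of the empirical covariance of the curves projected on $v_j,v_{j+1},\dots$. For this projection, $r_\Sigma\le Cj\le Cn$. So (A.15) with $t=n$ gives $\hat\lambda_j\le C\lambda_j$.

In the other direction, the Gram matrix of the curves is bounded below by $\lambda_{4j}\Xi\Xi^t$, where $\Xi$ is the $n\times4j$ matrix of the first $4j$ standardized scores. Use an $n\times j$ submatrix of $\Xi$ if $j\le n/4$, and a $j\times4j$ submatrix otherwise. In both cases, the $j$th singular value of $\Xi$ is at least $\sqrt n/4$ with probability at least $1-e^{-n/32}$. Thus $\hat\lambda_j\ge\lambda_{4j}/16$.

(ii) For $1\le d\le n$, let $S=\Gamma+d^{-p}I$ and $\hat S=\Gamma_n+d^{-p}I$. The covariance of $S^{-1/2}X_1$ has norm at most one and trace at most $Cd$. By (A.15) with $t=d$, with probability at least $1-e^{-d}$,
$$\gamma:=\|S^{-1/2}(\hat S-S)S^{-1/2}\|_\infty\le C\sqrt{d/n}.$$
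Take $d=n/\log n$.

(iii) Now take $d=n^{1/(s+2)}\log n$. Uniformly in $k\le n^{1/(s+2)}$, we have $d^{-p}=o(k^{-p})$ and $\gamma=o(k^{-s/2})$. By (i), there is a fixed integer $A$ such that
$$\hat\lambda_{Ak}+d^{-p}\le\tfrac14(\lambda_k+d^{-p}),\qquad\lambda_{Ak}+d^{-p}\le\tfrac14(\hat\lambda_k+d^{-p}).\tag{A.16}$$
We argue as in relative perturbation theory (Li (1998)). Let $\Pi_k$ and $\hat\Pi_k$ project on the first $k$ eigenfunctions of $\Gamma$ and $\Gamma_n$. Put $Z=(I-\hat\Pi_{Ak})\Pi_k$ and $W=\hat S^{-1/2}ZS^{1/2}$. Then
$$W-\hat SWS^{-1}=(I-\hat\Pi_{Ak})\hat S^{-1/2}(S-\hat S)S^{-1/2}\Pi_k ,$$
which has norm at most $\sqrt2\gamma$ when $\gamma\le1/2$. By (A.16), $\|\hat SWS^{-1}\|_\infty\le\|W\|_\infty/4$ and $\|Z\|_\infty\le\|W\|_\infty/2$. Hence $\|Z\|_\infty\le\gamma$. Exchanging the roles of $S$ and $\hat S$ gives $\|(I-\Pi_{Ak})\hat\Pi_k\|_\infty\le\gamma$. Consequently,
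$$\|\hat R_{Ak}\|\le\|R_k\|+\gamma\|\theta\|,\qquad\|R_{Ak}\|\le\|\hat R_k\|+\gamma\|\theta\|.$$
These inequalities, (H.5), and the monotonicity of $\|\hat R_k\|$ prove (iii). ∎
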